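\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Cache-Locality Bound\\
for Structured Single-Touch Futures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{future} lets a thread start a computation and carry on without its
result until some thread \emph{touches} the future. When a work-stealing
scheduler runs such a program, the processors sometimes \emph{deviate} from the
sequential order, and each deviation may cost a reload of a cache.

Herlihy and Liu bounded this cost for \emph{structured single-touch}
computations, in which each future is touched once, downstream of its creator's
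continuation. If randomized parsimonious work stealing runs the future first at
every fork, then in expectation it incurs $O(PT_\infty^2)$ deviations and
$O(CPT_\infty^2)$ additional cache misses. Here $T_\infty$ is the span, and each
of the $P$ processors has a private LRU cache of $C$ lines.

We give a simpler proof of this theorem, using the same standard bound on the
number of steals. A processor that resumes a blocked thread has an empty deque,
so the touches it resumes between two of its steals lie on one directed path.
It follows that every future-first execution with $S$ steals has at most
$(S+2)(2T_\infty+1)$ deviations. The proof does not need to determine the
sequential order or to trace deviations back to their causes.
\end{abstract}

\section{Introduction}

Futures~\cite{Halstead85} allow more patterns of synchronization than fork-join
parallelism does, and work stealing~\cite{BL99,ABP98} keeps processors busy under
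either model. For cache locality, however, the two models differ. The usual
measure is the number of \emph{deviations}, the places where a processor leaves
the sequential order. With $P$ processors and span $T_\infty$, a fork-join
computation incurs $O(PT_\infty)$ deviations in expectation~\cite{ABB00}, whereas
a computation with $m$ touches of unrestricted futures can incur
$\Omega(PT_\infty+mT_\infty)$~\cite{SBGH09}.

Herlihy and Liu~\cite[Theorem~8]{HL14} (see also~\cite{Liu17}) removed the
dependence on $m$ for structured single-touch computations. If randomized
parsimonious work stealing runs the future thread first at each fork, the
expected number of deviations is $O(PT_\infty^2)$. Their proof has four stages.
An induction over the touches establishes the order of the sequential execution.
A second argument follows a processor through a parallel execution, and
attributes each deviation to a steal or to an earlier deviating touch. These
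attributions are then linked into one \emph{deviation chain} per steal. Last, an
argument by contradiction shows that the chains cover all deviations.

This paper proves the same theorem from one invariant, which concerns only the
bottom entry of a deque. Two changes shorten the argument. First, we count a
blocked touch against the processor that resumes it, without asking which steal
caused it to block. That processor has an empty deque, so until its next steal it
executes only descendants of the touch. It therefore resumes at most $T_\infty$
touches between steals. Second, we do not analyze the sequential execution
separately. In \emph{every} execution, all but a few steps are dictated by the
computation graph, and so any two executions agree at all but a few steps.

The invariant adapts the structural lemma of Blumofe and Leiserson~\cite{BL99}
for fully strict computations, where a thread synchronizes only with its parent.
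They already observed that, in that setting, a processor that revives a stalled
thread has an empty deque. Cutting an execution at its steals is also standard in
the fork-join setting~\cite{ABB00,CR17}. Our contribution is to notice that the
empty-deque property survives when futures are passed between threads, and that
it alone gives the bound. In related work, Singer, Xu, and Lee~\cite{SXL19} bound
the deviations of futures under a different, \emph{proactive} scheduler, and Gu,
Napier, and Sun~\cite{GNS21} simplify the bound on steals for series-parallel
computations. The only result we use without proof is the bound on steals of
Arora, Blumofe, and Plaxton~\cite{ABP98}. It holds for unstructured computations
as well, and Herlihy and Liu invoke it in the same way.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:ws} the scheduler and
the cost measures, and Section~\ref{sec:structured} the class of computations.
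The proof is in Section~\ref{sec:main}. Section~\ref{sec:other} applies it to
computations with a super final node, and Section~\ref{sec:conclusions}
concludes.

\section{Model}\label{sec:model}

We use the model of~\cite{HL14}. A computation is a finite directed acyclic graph
(DAG) with one source, the \emph{root}, and one sink, the \emph{final node}.
In-degrees and out-degrees are at most 2. The \emph{span} $T_\infty$ is the
number of nodes on a longest directed path.

The nodes are partitioned into \emph{threads}. The \emph{main thread} leads from
the root to the final node, and the others are \emph{future threads}. Edges are
of three kinds.
\begin{itemize}
\item A \emph{continuation edge} joins consecutive nodes of a thread.
\item A \emph{future edge} enters the first node of each future thread $t$. It
comes from a node of another thread, the \emph{fork} of $t$. The fork's
\emph{left child} is the first node of $t$. Its \emph{right child}, which we
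denote by $r(t)$, is the next node in the fork's own thread. Both children have
in-degree 1.
\item A \emph{touch edge} goes from a node of a future thread $t$ to a node $x$
of another thread, called a \emph{touch} of $t$. The tail of this edge is the
\emph{future parent} of $x$, and the node before $x$ in its own thread is the
\emph{local parent} of $x$.
\end{itemize}
The last node of a future thread has exactly one outgoing edge, a touch edge.

\section{Work Stealing and Cache Locality}\label{sec:ws}

A node is \emph{ready} once all its parents have been executed. In
\emph{parsimonious} work stealing, each processor owns a double-ended queue
(deque) of ready nodes, initially empty, and one processor starts by taking the
root. We consider the \emph{future-first} policy, under which a processor that
has executed a non-final node $v$ takes its next node as follows.
\begin{itemize}
\item[(W1)] If $v$ is a fork, it pushes the right child on the bottom of its
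deque and takes the left child.
\item[(W2)] If $v$ has a single child and that child is now ready, it takes that
child.
\item[(W3)] Otherwise it pops the bottom node of its deque. If the deque is
empty, it tries instead to \emph{steal} the top node of another processor's
deque, until it succeeds or the computation ends.
\end{itemize}
Deque operations are atomic, as is completing a node and testing whether its
child is ready. Thus a touch is taken by the processor that completes the later
of its two parents. An \emph{execution} is any interleaving that obeys these
rules. We write $S$ for its number of successful steals. The \emph{sequential
execution} is the execution on one processor, for which $S=0$.

In \emph{randomized} work stealing, victims are chosen independently and
uniformly at random, and processors are timed as in~\cite{ABP98} (for instance,
in each time step every processor executes a node or makes one steal attempt).
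These assumptions enter only through the following fact.

\begin{fact}[Arora, Blumofe, and Plaxton~\cite{ABP98}]\label{fact:steals}
On any computation DAG with out-degree at most 2 and span $T_\infty$, randomized
work stealing with $P$ processors has $\mathbb{E}[S]=O(PT_\infty)$.
\end{fact}

Let $w$ come immediately after $v$ in the sequential execution. In a parallel
execution, $w$ is a \emph{deviation}~\cite{ABB00,SBGH09} unless some processor
executes $v$ and then $w$ as its very next node.

Each node makes a fixed sequence of accesses to memory blocks. Each processor has
a private, fully associative cache of $C$ lines, initially empty, with
least-recently-used (LRU) replacement. The \emph{additional} cache misses of an
execution are its total misses less those of the sequential execution. The next
fact is known, and we include a proof for completeness.

\begin{fact}[Acar, Blelloch, and Blumofe~\cite{ABB00}]\label{fact:cache}
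An execution with $D$ deviations incurs at most $CD$ additional cache misses.
\end{fact}

\begin{proof}
Cut each processor's sequence of nodes before every deviation. Each piece is a
contiguous part of the sequential execution. The piece containing the root costs
the same in both executions, and there are $D$ other pieces. Under LRU, an access
hits exactly when its block has been accessed before and fewer than $C$ distinct
other blocks have been accessed since. So within a piece, the two executions can
differ only on the first accesses to the first $C$ distinct blocks.
\end{proof}

\section{Structured Computations}\label{sec:structured}

\begin{definition}[Herlihy and Liu~\cite{HL14}]\label{def:sst}
A computation is \emph{structured single-touch} if every future thread $t$ has
exactly one touch, this touch is a descendant of $r(t)$, and its local parent is
a descendant of the fork of $t$.
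\end{definition}

We will not need the last condition. The touch may lie in any thread, so a future
may be passed as an argument or returned as a result. The one touch edge out of
$t$ leaves from its last node. Hence every non-final node is a fork or has a
single child.

For an example, let the main thread fork $t_0,\dots,t_k$ and then touch $t_k$,
and let each $t_i$ with $i\ge1$ touch $t_{i-1}$. Suppose $r(t_0)$ is stolen and
$t_0$ is slow. The thief starts $t_1,\dots,t_k$ and leaves each one blocked. When
the victim finishes $t_0$, it resumes them one after another. One steal thus
causes many deviations, which is the pattern behind the lower bound
in~\cite[Theorem~9]{HL14}. Here the touches that the victim resumes lie on one
directed path. We now show that this always holds between two steals by a
processor.

\section{Structured Single-Touch Computations}\label{sec:main}

Throughout this section, the computation is structured single-touch and every
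execution is future-first. Call a touch \emph{late} in an execution if its future
parent completes after its local parent. Equivalently, a late touch is a node
that is taken by (W2) along a touch edge. Let $Q(w)$ be the deque of the
processor that executes $w$, just after it takes $w$.

\begin{lemma}\label{lem:deque}
If $w$ is a node of thread $t$, then $Q(w)$ is empty, or $t$ is a future thread
and $r(t)$ is at the bottom of $Q(w)$. If $w$ is a late touch, then $Q(w)$ is
empty.
\end{lemma}

\begin{proof}
Thieves remove nodes from the top, so steals preserve the property ``empty, or
with $r(t)$ at the bottom.'' We use induction on the order in which nodes are
taken. There are four ways to take $w$.
\begin{enumerate}
\item \emph{It is the root, or it is stolen.} Then $Q(w)$ is empty.
\item \emph{It is the left child of a fork.} Then $r(t)$ has just been pushed.
\item \emph{It is reached from the preceding node $v$ of $t$,} either by (W2) or
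by being pushed at $v$ and later popped. Anything the processor pushed since it
took $v$ is gone, and it has popped no entry of $Q(v)$, because in the second
case these entries lay above $w$. So $Q(w)$ is $Q(v)$ less any stolen nodes, and
the claim for $v$ gives the claim for $w$.
\item \emph{It is a late touch,} reached by (W2) from the last node $v$ of a
thread $t'$. Again $Q(w)$ is $Q(v)$ less any stolen nodes, so it is empty or
contains $r(t')$. But $r(t')$ is an ancestor of the ready node $w$, by
Definition~\ref{def:sst}, so it has been executed and is in no deque. Hence
$Q(w)$ is empty.\qedhere
\end{enumerate}
\end{proof}

Cut each processor's sequence of nodes before every node that it steals, and call
the nonempty pieces \emph{runs}. Each run starts at the root or at a stolen node,
so there are $S+1$ runs.

\begin{lemma}\label{lem:run}
A run contains at most $T_\infty$ late touches.
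\end{lemma}

\begin{proof}
When the processor takes a late touch $x$, its deque is empty by
Lemma~\ref{lem:deque}. Every later node of the run, whether taken directly or
pushed and popped, is therefore a child of a node that the processor executed
from $x$ onward. All these nodes are thus descendants of $x$. So the late touches
of the run lie on one directed path.
\end{proof}

\begin{theorem}\label{thm:main}
On a structured single-touch computation, every future-first parsimonious
work-stealing execution with $S$ steals incurs at most
\[
(S+2)(2T_\infty+1)
\]
deviations. Consequently, future-first randomized work stealing on $P$
processors, with LRU caches of $C$ lines, incurs $O(PT_\infty^2)$ deviations and
$O(CPT_\infty^2)$ additional cache misses in expectation.
\end{theorem}

\begin{proof}
Call a node \emph{exceptional} in an execution if it ends a run or is a parent of
a late touch. If $v$ is not exceptional, then the node that follows $v$ in its
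run is determined by the DAG alone:
\begin{itemize}
\item If $v$ is a fork, its left child follows.
\item If $v$ is the last node of a future thread $t$, then its child is a touch
that is not late, and so is not yet ready. As the run continues, the processor
pops its deque, and $r(t)$ follows by Lemma~\ref{lem:deque}.
\item Otherwise the only child of $v$ is the next node of its thread. This child
is not a late touch, so it is ready, and it follows.
\end{itemize}
Hence a node can be a deviation only if its sequential predecessor is exceptional
in the parallel execution or in the sequential one. These two executions have
$(S+1)+1$ runs in total. By Lemma~\ref{lem:run}, each run accounts for at most
$2T_\infty+1$ exceptional nodes, namely its last node and the two parents of each
of its late touches. This proves the first claim. The second follows from
Facts~\ref{fact:steals} and~\ref{fact:cache}.
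\end{proof}

\section{Structured Computations with a Super Final Node}\label{sec:other}

Herlihy and Liu~\cite[Section~6.2]{HL14} also consider futures that are awaited
only when the program ends. We model this as follows. The last node of every
future thread $t$ has an edge to a \emph{super final node}, whose in-degree is
unbounded. The same node may also have one ordinary touch edge, to a descendant
of $r(t)$, and no other touch edge leaves $t$. The scheduler ignores the super
final node until it becomes ready.

\begin{theorem}
The bounds of Theorem~\ref{thm:main} also hold for future-first executions of
these computations.
\end{theorem}

\begin{proof}
The super final node is executed last, so leave it out when forming runs and
identifying late touches. The proofs of Lemmas~\ref{lem:deque} and~\ref{lem:run}
are unchanged. The only new case in the proof of Theorem~\ref{thm:main} is a node
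$v$ whose only child is the super final node. Rule (W3) applies to $v$, so by
Lemma~\ref{lem:deque} either $v$ ends its run, or it lies in a future thread $t$
and is followed by $r(t)$, as required. The sequential predecessor of the super
final node ends the sequential run, so it is already counted as exceptional.
Out-degrees are still at most 2, so Fact~\ref{fact:steals} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have reproved the upper bound of Herlihy and Liu for future-first work
stealing on structured single-touch computations. The requirement that a touch
descend from the right child of its fork is used once, in the last case of
Lemma~\ref{lem:deque}, to show that a processor resumes a blocked thread only
when its deque is empty. The rest is counting. Since the count holds for every
interleaving and every choice of victims, any bound on the steals of such a
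scheduler, under any timing model, gives a bound on its deviations that is larger
by a factor of $O(T_\infty)$.

\begin{thebibliography}{10}

\bibitem{ABB00}
U.~A. Acar, G.~E. Blelloch, and R.~D. Blumofe.
The data locality of work stealing.
In \emph{Proc.\ SPAA}, 2000.

\bibitem{ABP98}
N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton.
Thread scheduling for multiprogrammed multiprocessors.
In \emph{Proc.\ SPAA}, 1998.

\bibitem{BL99}
R.~D. Blumofe and C.~E. Leiserson.
Scheduling multithreaded computations by work stealing.
\emph{J.~ACM}, 46(5):720--748, 1999.

\bibitem{CR17}
R.~Cole and V.~Ramachandran.
Bounding cache miss costs of multithreaded computations under general schedulers.
arXiv:1705.08350, 2017.

\bibitem{GNS21}
Y.~Gu, Z.~Napier, and Y.~Sun.
Analysis of work-stealing and parallel cache complexity.
arXiv:2111.04994, 2021.

\bibitem{Halstead85}
R.~H. Halstead, Jr.
Multilisp: A language for concurrent symbolic computation.
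\emph{ACM Trans.\ Program.\ Lang.\ Syst.}, 7(4):501--538, 1985.

\bibitem{HL14}
M.~Herlihy and Z.~Liu.
Well-structured futures and cache locality.
In \emph{Proc.\ PPoPP}, 2014.
Section and theorem numbers refer to arXiv:1309.5301.

\bibitem{Liu17}
Z.~Liu.
\emph{Theory and Applications of Parallelism with Futures}.
PhD thesis, Brown University, 2017.

\bibitem{SXL19}
K.~Singer, Y.~Xu, and I-T.~A. Lee.
Proactive work stealing for futures.
In \emph{Proc.\ PPoPP}, pages 257--271, 2019.

\bibitem{SBGH09}
D.~Spoonhower, G.~E. Blelloch, P.~B. Gibbons, and R.~Harper.
Beyond nested parallelism: Tight bounds on work-stealing overheads for parallel
futures.
In \emph{Proc.\ SPAA}, 2009.

\end{thebibliography}

\end{document}
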